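# How Many Paths Does a Low Peak Cost Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally repeated flows are valued for their simple structure, but one of minimum peak cost may use a very large number of paths. We ask how many paths are needed to come within a factor $\rho\ge 2$ of the minimum peak cost of a fractional temporally repeated flow with time horizon $T$. Up to factors polynomial in $\log T$ and the number of arcs, the worst-case answer is $T^{\Theta((\log\rho)/\rho)}$ for acyclic networks and $T\cdot 2^{-\Theta(\rho)}$ for general networks. The upper bounds are existence results that respect the horizon, the demand and the capacities exactly. The lower bounds use unit capacities and widely varying arc costs, and the acyclic one holds for series-parallel networks. In particular, every rule that selects polynomially many paths loses a factor $\Omega(\log T)$ in the worst case, and this order is attained. If all arc costs are positive and have a bounded ratio, polynomially many paths suffice for every fixed factor $1+\varepsilon$.

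**Keywords:** Flows over time, Temporally repeated flows, Peak cost, Sparse solutions

## 1 Introduction

A temporally repeated flow is a timetable of a very simple kind. It fixes a set of paths and feeds each of them at a constant rate for as long as the flow can still reach the sink in time. For the classical objectives, this timetable is also short. In a network with $m$ arcs, $m$ paths suffice to maximise the flow value, and $m+1$ paths suffice to minimise the total cost among temporally repeated flows of a given value.

The peak cost measures the largest amount of a resource, such as vehicles or staff, that is in use at one time. Minimising it imposes one constraint for each time point, so the usual counting argument only gives a solution with $m+T$ paths. This can be exponential in the input size, and such a plan is hardly simple. We therefore ask how much the peak cost has to rise when only a limited number of paths may be used.

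**Related work.** Temporally repeated flows go back to Ford and Fulkerson [7]. Anapolska et al. [2] introduce the peak cost objective. They show that integral solutions can be worse than fractional ones by a factor $\Omega(\sqrt{|V|})$, on an instance in which an integral solution is a single path. To our knowledge, this is the closest earlier result, and our lower bounds use their idea of staggering costly arcs in time.

Anapolska, Büsing and Schieren [3] study the fractional problem with arbitrary demand. They point out that a solution can have exponentially many paths, and propose a heuristic that solves a linear programme (LP) on $|V|$ or $|V|^2$ shortest paths, adding further paths if needed for feasibility. The heuristic has no constant approximation factor but performs very well in their experiments. They suggest studying path selection rules that take the costs into account. Our results delimit what any such rule can guarantee.

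Bounds on the number of paths have been studied for static flows under the name of $k$-splittable flows [4], and for flows over time by Martens and Skutella [9]. These works do not consider the peak cost. For energy-constrained flows over time, exact solutions can require exponentially many paths [6]. Sparse approximate solutions of min-max problems are usually obtained by random sampling [1, 8]. This requires that no single option is much more expensive than the optimum, which fails here unless the costs are restricted.

**Our contribution.** Let $L=\lfloor\log T\rfloor+1$, where logarithms are binary. We prove the following bounds on the number of paths needed to come within a factor $\rho\ge2$ of the best temporally repeated flow.

| Networks | Always sufficient | Necessary on some instances with $O(L^2)$ arcs |
|---|---|---|
| acyclic | $O\big(mL^3\,T^{100(\log\rho)/\rho}\big)$ | $T^{(\log\rho)/(78\rho)}$ |
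| general | $O\big(mL^2+mL\,T\,2^{-\rho/28}\big)$ | $T\,2^{-5\rho-4}$ |

The two classes behave very differently. For small fixed $\varepsilon>0$, a budget of $T^{\varepsilon}$ paths, times a polynomial in $m$ and $L$, gives the constant worst-case factor $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ in acyclic networks. In networks with cycles, even $T^{1-\varepsilon}$ paths can lose a factor $\Omega(\varepsilon\log T)$, although flow is only ever sent along simple paths.

Section 2 fixes the notation. Section 3 contains the lower bounds, whose instances combine arcs of cost zero with very expensive arcs. In Section 4, we prove the upper bounds by transforming an optimal flow; we do not claim a polynomial-time algorithm. In Section 5, we show that $O(\kappa mL/\varepsilon^2)$ paths give the factor $1+\varepsilon$ if all costs are positive and differ by a factor of at most $\kappa$.

## 2 Notation and definitions

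We write $[n]=\{1,\dots,n\}$. A network consists of a digraph $G=(V,A)$ with $m$ arcs, a source $s$, a sink $t\ne s$, capacities $u_a\in\mathbb N$, transit times $\tau_a\in\mathbb N_0$ and costs $c_a\in\mathbb N_0$. Parallel arcs are allowed, since they can be subdivided. An arc of cost zero is *free*.

For a time horizon $T\in\mathbb N$, let $\mathcal P$ be the set of simple $s$-$t$ paths $p$ with transit time $\tau_p<T$. The *slack* of $p$ is $\sigma_p=T-\tau_p$. For a node $v$ of $p$, let $\alpha_p(v)$ be the transit time of the subpath $p|_{s,v}$.

**Definition 2.1 (Temporally repeated flow).** A temporally repeated flow $f$ is given by rates $y_p\ge0$ for $p\in\mathcal P$ with $\sum_{p\ni a}y_p\le u_a$ for all $a\in A$. It sends flow into $p$ at rate $y_p$ during $[0,\sigma_p)$, without waiting. Its value is $|f|=\sum_p\sigma_py_p$, and it *uses* the paths with $y_p>0$.

Thus, the path flow on $p$ passes a node $v$ during the *window* $[\alpha_p(v),\alpha_p(v)+\sigma_p)$. We call $\sum_{p\ni a}y_p$ the *static load* of arc $a$. The cost $c(f,\theta)$ at time $\theta$ is the sum, over all arcs $a$, of $c_a$ times the amount of flow on $a$ at time $\theta$. The *peak cost* is $\max_\theta c(f,\theta)$.

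**Definition 2.2 (MPC-TRF [2, 3]).** An instance consists of a network, a horizon $T$ and a demand $D\in\mathbb N$. A *solution* is a temporally repeated flow of value at least $D$. We assume that a solution exists and denote the minimum peak cost of a solution by $\mathrm{OPT}$. For $\rho\ge1$, let $k_\rho$ be the least number of paths used by a solution with peak cost at most $\rho\cdot\mathrm{OPT}$.

The cost is linear between consecutive integers, so we consider only integer times. It is convenient to cut the arcs into pieces of transit time one. For $a=(v,v')\in p$ and $j\in[\tau_a]$, the *pulse* $(p,a,j)$ has *height* $c_ay_p$ and *interval*
$$[\alpha_p(v)+j,\ \alpha_p(v)+j+\sigma_p)\cap\mathbb Z .$$
This interval consists of the $\sigma_p$ times at which the path flow occupies the $j$-th piece of $a$. Hence, $c(f,\theta)$ is the total height of the pulses whose interval contains $\theta$. We note two special cases for an arc $a=(v,v')\in p$.

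- If $\sigma_p=1$, the path flow incurs cost $c_ay_p$ on $a$ at the times $\theta$ with $\alpha_p(v)<\theta\le\alpha_p(v)+\tau_a$, and no cost on $a$ at other times.
- If $\alpha_p(v)+\tau_a\le\theta\le\alpha_p(v)+\sigma_p$, the path flow incurs cost $c_a\tau_ay_p$ on $a$ at time $\theta$. We then say that it *fills* $a$.

MPC-TRF is an LP with $m$ capacity constraints, one demand constraint and $T-1$ cost constraints. A basic optimal solution shows that
$$k_1\le m+T. \tag{1}$$

## 3 Lower bounds on the number of paths

Both constructions in this section contain two kinds of costly arcs. A *gate* is so expensive that a path of slack one can carry only very little flow through it. Paths with larger slack do not have this problem, but they fill *tolls* at a few common time points. All capacities are one, and all arcs other than gates and tolls are free.

### 3.1 Series-parallel networks

**Theorem 3.1.** *For all integers $n,w\ge2$, there is a series-parallel instance with $\Theta(n^2w)$ arcs and $4^{nw}\le T\le10n\,4^{nw}$ in which every solution with at most $w^{n-1}$ paths has peak cost at least $\frac w{12}\mathrm{OPT}>0$.*

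*Proof.* For $\ell\in[n]$ and $j\in[w]$, let $\lambda_{\ell,j}=4^{(\ell-1)w+j}$. For $x\in[w]^n$, let $\Delta_\ell(x)=\sum_{\ell'\le\ell}\lambda_{\ell',x_{\ell'}}$, with $\Delta_0(x)=0$. Since these are sums of distinct powers of four, $\Delta_n$ is injective and
$$\Delta_{\ell-1}(x)<\tfrac13\lambda_{\ell,x_\ell},\qquad \Delta_\ell(x)<\tfrac43\lambda_{\ell,x_\ell}. \tag{2}$$
We set $H=2\cdot4^{nw}$, $T=(5n-1)H+1$ and $D=n$. The *target times* are $\theta_g=(n+2g)H$ for $g\in[2n-1]$.

The network consists of $n$ parallel branches from $s$ to $t$. Branch $i\in[n]$ is the series composition of the following parts.

1. An arc of transit time $(i-1)H$.
2. For each $\ell\in[n]$, a *splitting stage* of $w$ parallel arcs with transit times $\lambda_{\ell,1},\dots,\lambda_{\ell,w}$.
3. A gate of transit time $1$ and cost $w^n$, followed by an arc of transit time $(n+i)H-1$.
4. For $\ell=n,n-1,\dots,1$ in this order, a *merging stage* of $w$ parallel routes. With $\lambda=\lambda_{\ell,j}$, route $j$ has three arcs with transit times $H-\frac34\lambda$, $\frac14\lambda$ and $H-\frac12\lambda$. The middle arc is a toll of cost $w$.
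5. An arc of transit time $2(n-i)H$.

A path is a triple $(i,x,x')$, where $x$ and $x'$ list its choices in the splitting and merging stages. Route $j$ of merging stage $\ell$ has transit time $2H-\lambda_{\ell,j}$, so the slack of the path is
$$\sigma=1+\Delta_n(x')-\Delta_n(x).$$
We call the path *matched* if $x=x'$. Suppose that $x$ and $x'$ agree in all coordinates greater than $\ell$. Then the path first enters its toll in stage $\ell$ at time
$$\alpha=\theta_{i+n-\ell}+\Delta_\ell(x)-\tfrac34\lambda_{\ell,x'_\ell}. \tag{3}$$

First, we show that $\mathrm{OPT}\le1$. Send flow at rate $w^{-n}$ along each of the $nw^n$ matched paths. This respects the capacities and has value $n$. The path $(i,x,x)$ incurs cost one on its gate at time $(i-1)H+\Delta_n(x)+1$. These times are pairwise distinct and at most $nH$.

The toll of branch $i$, stage $\ell$ and route $j$ carries total rate $1/w$ on paths of slack one, so its cost never exceeds one. By (2) and (3), it is occupied only at times in
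$$\theta_{i+n-\ell}+\big(\tfrac14\lambda_{\ell,j},\ \lambda_{\ell,j}\big].$$
These intervals lie after $nH$ and are pairwise disjoint, since the triple $(i+n-\ell,\ell,j)$ determines the toll. Hence, the peak cost is at most one. Moreover, $\mathrm{OPT}>0$ because every path contains a gate.

Now consider an unmatched path $(i,x,x')$ with positive slack $\sigma$ and rate $y$. Let $\ell$ be the largest index with $x_\ell\ne x'_\ell$, so that $\sigma=1+\Delta_\ell(x')-\Delta_\ell(x)$. By (2), positive slack implies $x'_\ell>x_\ell$. With $\lambda=\lambda_{\ell,x'_\ell}$, we obtain $\Delta_\ell(x)<\lambda/3$ and $\sigma<\frac43\lambda$. For $\theta=\theta_{i+n-\ell}$, equation (3) gives
$$\alpha+\tfrac14\lambda<\theta\qquad\text{and}\qquad\alpha+\sigma=\theta+\tfrac14\lambda+\Delta_{\ell-1}(x')+1>\theta .$$
Thus, the path flow fills its toll at the target time $\theta$. It incurs cost at least $\frac14w\lambda y\ge\frac3{16}w\sigma y$ at this time.

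Finally, consider a solution with peak cost $z$ and at most $w^{n-1}$ paths. Summing over the target times shows that its unmatched paths have total value at most $(2n-1)\frac{16z}{3w}$. Each matched path has value at most $z/w^n$ because of its gate. Therefore,
$$n\le(2n-1)\frac{16z}{3w}+\frac zw\le\frac{12nz}{w},$$
which yields $z\ge w/12$. □

**Corollary 3.2.** *For every $\rho\ge2$, there are series-parallel instances with arbitrarily large $T$ and $O(L^2)$ arcs for which $k_\rho>T^{(\log\rho)/(78\rho)}$.*

*Proof.* Take $w=\lfloor12\rho\rfloor+1\le13\rho$ and any $n\ge2$. Then $\log T\le3nw$, and hence $k_\rho>w^{n-1}\ge w^{n/2}\ge T^{(\log w)/(6w)}\ge T^{(\log\rho)/(78\rho)}$. □

### 3.2 Networks with cycles

With cycles, we can force a simple path to undo its own choices. A path of slack one then has no alternative with only slightly larger slack, which gives a much stronger bound.

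**Theorem 3.3.** *For all $b,n\in\mathbb N$, there is an instance with $O(nb)$ arcs and $2^{b+n+2}\le T<2^{b+n+3}$ in which every solution with at most $2^b$ paths has peak cost at least $\frac n5\mathrm{OPT}>0$. In particular, for every $\rho\ge2$ there are instances with arbitrarily large $T$ and $O(L^2)$ arcs for which $k_\rho>T\,2^{-5\rho-4}$.*

*Proof.* Let $\lambda_i=2^{b+i+1}$ for $i\in[n]$. We set $H=\lambda_n$, $T=2H+n2^b+1$ and $D=n$. The network again has $n$ branches that share only $s$ and $t$. Branch $i$ is built as follows.

1. It starts with three consecutive arcs of transit times $H-\lambda_i$, $\lambda_i/2$ and $\lambda_i/2+(i-1)2^b$. The second one is a toll of cost one.
2. Next come $b$ layers $\{v_{j,0},v_{j,1}\}$, $j\in[b]$. The end of the initial part has arcs to both nodes of layer $1$. For $j<b$, each node of layer $j$ has arcs to both nodes of layer $j+1$.
3. Both nodes of layer $b$ have arcs of transit time zero to the tail of a gate with transit time $1$ and cost $2^b$. The gate is followed by an arc of transit time $\lambda_i$, whose head has arcs back to both nodes of layer $1$.
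4. Both nodes of layer $b$ have arcs to $t$ with transit time $H-\lambda_i+(n-i)2^b$.

Every arc entering a node $v_{j,\beta}$ has transit time $\beta2^{j-1}$.

A simple path through the gate crosses the layers twice, and thus visits both nodes of every layer. The two passes together take time $2^b-1$, so the path has slack one. There are $2^b$ such paths in each branch, and their first passes have the distinct transit times $0,\dots,2^b-1$.

Send flow at rate $2^{-b}$ along each of these paths. The resulting flow is feasible and has value $n$. Its tolls incur cost one in the disjoint intervals $(H-\lambda_i,H-\lambda_i/2]$. Its gates incur cost one at pairwise distinct times in $(H,H+n2^b]$. Hence, $\mathrm{OPT}\le1$, and $\mathrm{OPT}>0$ because every path contains a toll.

A path of branch $i$ that avoids the gate has slack $\sigma\in[\lambda_i+2,\lambda_i+2^b+1]$, so $\lambda_i\le\sigma\le2\lambda_i$. At rate $y$, it fills its toll at time $H$ and incurs cost $y\lambda_i/2\ge\sigma y/4$. In a solution with peak cost $z$, these paths therefore have total value at most $4z$. Each path through a gate has value at most $z/2^b$. With at most $2^b$ paths, we obtain $n\le5z$.

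The last claim follows for $n=\lfloor5\rho\rfloor+1$. □

## 4 Solutions with few paths

Throughout this section, $f$ is an optimal solution with rates $y_p$ and peak cost $z=\mathrm{OPT}$. A path $p$ has *class* $i\in\{0,\dots,L-1\}$ if $2^i\le\sigma_p<2^{i+1}$.

We transform $f$ in two steps. First, we cross paths that visit a node at very different times. Second, we merge paths that behave almost identically on their arcs.

### 4.1 Crossing and merging

We start with the second step. Let $g$ be a finite sum of path flows, in which a path may occur repeatedly, and give each path flow a *tolerance* $\delta\in\mathbb N$. The *signature* of a path flow on $p$ at an arc $a=(v,v')\in p$ is
$$\big(a,\ \delta,\ \lfloor\alpha_p(v)/\delta\rfloor,\ \lfloor\sigma_p/\delta\rfloor\big).$$
Let $\hat c(g,\theta)$ be the total height of the pulses whose interval has distance at most $2(\delta-1)$ from $\theta$, where $\delta$ is the tolerance of the respective path flow.

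**Lemma 4.1.** *If $K$ distinct signatures occur in $g$, there is a flow $g'$ on at most $K$ paths with $|g'|\ge|g|$, no larger static loads, and $c(g',\theta)\le\hat c(g,\theta)$ for all $\theta$.*

*Proof.* Choose new non-negative rates for the path flows of $g$ so as to maximise the value, subject to the condition that the total rate of each signature does not increase. This LP is feasible and bounded, and it has $K$ constraints. A basic optimal solution $g'$ therefore uses at most $K$ paths. Adding up the constraints of one arc shows that its static load does not increase.

Fix a signature with arc $a$, and fix $j\in[\tau_a]$. Among the path flows with this signature, the endpoints of the $j$-th pulses on $a$ differ by at most $2(\delta-1)$. If one of these pulses contains $\theta$, then all of them are counted in $\hat c(g,\theta)$. Their total height in $g'$ is at most that in $g$. Summing over all signatures and all $j$ proves the claim. □

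We now describe the first step. Let $p$ and $q$ be paths of the same class $i$ with a common node $v$ such that
$$d:=\alpha_q(v)-\alpha_p(v)\ge2^{i+1}.$$
Let $v^*$ be the first node of $p$ that lies on $q|_{v,t}$. Then the concatenation $r$ of $p|_{s,v^*}$ and $q|_{v^*,t}$ is a simple path, and
$$\sigma_r\ge\sigma_q+d>\sigma_p+\sigma_q. \tag{4}$$
If $G$ is acyclic, then $v^*=v$ and $\sigma_r=\sigma_q+d$.

For an arc of $r$, its *parent* is $p$ if the arc lies in the first part of $r$, and $q$ otherwise. At the tail of the arc, the window of $r$ contains the window of the parent. Indeed, the window of $r$ is longer, and the two windows have the same left end in the first case and the same right end in the second.

**Definition 4.2 (Crossing).** To *cross* $p$ and $q$ at rate $\mu$, we decrease both of their rates by $\mu$ and create a *new* path flow on $r$ with rate $\mu(\sigma_p+\sigma_q)/\sigma_r$. If $r$ has class $\ell$, the new path flow receives tolerance $2^\ell$.

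A crossing preserves the flow value. By (4), it increases no static load. New path flows are never crossed again. We call the path flows of $f$ that still have positive rate *remaining*.

**Lemma 4.3.** *Suppose that the crossings that create path flows of class $\ell$ take a total rate of at most $\eta y_p$ from each path $p$. Then the new path flows of class $\ell$ contribute at most $24\eta z$ to $\hat c(\cdot,\theta)$ for every $\theta$.*

*Proof.* Let $J$ be the set of integers at distance less than $2^{\ell+2}$ from $\theta$. Every new pulse $(r,a,j)$ of class $\ell$ that is counted at $\theta$ has its interval in $J$. If $p$ is the parent of $a$, the pulse $(p,a,j)$ of $f$ has its interval in $J$ as well.

The slacks of two crossed paths differ by a factor of less than two. Hence, for a crossing at rate $\mu$, the new pulse has height at most $3c_a\mu\sigma_p/2^\ell$. The total contribution is thus at most
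$$\frac{3\eta}{2^\ell}\sum c_ay_p\sigma_p\ \le\ \frac{3\eta}{2^\ell}\sum_{\xi\in J}c(f,\xi)\ \le\ 24\eta z,$$
where the first sum ranges over the pulses $(p,a,j)$ of $f$ whose interval lies in $J$. □

**Lemma 4.4.** *Let $n\in\mathbb N$, and let $g$ consist of remaining path flows, where those of class $i$ have tolerance $\delta=\max\{1,2^{i-n}\}$. Let $E\subseteq\mathbb N$ meet $\{i-n+1,\dots,i\}$ for every class $i>n$ that occurs in $g$. Then $\hat c(g,\theta)\le(1+2|E|)z$ for all $\theta$.*

*Proof.* Consider a pulse of class $i$ that is counted at $\theta$ but does not contain $\theta$. Then $i>n$, and the distance of its interval from $\theta$ is less than $2\delta=2^{i-n+1}$. The interval has at least $2^i$ elements, so it contains $\theta+2^\nu$ or $\theta-2^\nu$ for every $\nu\in\{i-n+1,\dots,i\}$. Hence, every counted pulse contains one of the times $\theta$ and $\theta\pm2^\nu$ with $\nu\in E$. At each of these times, $g$ has cost at most $z$. □

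### 4.2 Acyclic networks

With $\eta=1$, Lemma 4.3 allows each class to add a constant multiple of $z$ to the peak cost. To do better, we cross every path with several partners whose distances have different orders of magnitude. In acyclic networks, this spreads the new flow over many classes. The following structure provides such partners.

**Definition 4.5 (Cluster).** A *$0$-cluster* is a set containing a single integer. An *$n$-cluster* is the union of two $(n-1)$-clusters $X$ and $X'$ with
$$\min X'-\max X\ge\max\{1,\operatorname{diam}X,\operatorname{diam}X'\}.$$

The first part of the next lemma is a metric variant of the bound of Ehrenfeucht and Haussler [5] on the size of trees of small rank.

**Lemma 4.6.** *Let $n\in[L]$ and $B=(2\mathrm eL/n)^n$.*

*(a) Every set of more than $B$ integers in $[0,2^L)$ contains an $n$-cluster.*

*(b) Every $n$-cluster is the node set of an $n$-regular graph with the following property. For each element $x$ and each $\gamma>0$, at most four neighbours of $x$ have a distance from $x$ in the open interval $(\gamma,4\gamma)$.*

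*Proof.* (a) Let $N(j,\ell)$ be the largest size of a set without a $j$-cluster inside $2^\ell$ consecutive integers. For $\omega=L/n$, we show by induction that
$$N(j,\ell)\le(2\omega)^j(1+1/\omega)^\ell .$$
This is clear for $j=0$, and for $j\ge1$ and $\ell\le1$. Otherwise, split the range into four quarters. Two $(j-1)$-clusters in non-adjacent quarters form a $j$-cluster. Hence, all $(j-1)$-clusters that lie within a single quarter are confined to two adjacent quarters, and
$$N(j,\ell)\le N(j,\ell-1)+2N(j-1,\ell-2)\le(2\omega)^j(1+1/\omega)^{\ell-1}(1+1/\omega).$$
In particular, $N(n,L)\le(2\omega)^n\mathrm e^n=B$.

(b) Join the two halves of the cluster by a perfect matching, and proceed recursively inside each half. An element $x$ lies in nested clusters $X_0\subset\dots\subset X_n$. For each $j\in[n]$, it has one neighbour in $X_j\setminus X_{j-1}$, say at distance $d_j$. By Definition 4.5,
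$$\operatorname{diam}X_{j-1}\le d_j\le\operatorname{diam}X_j\qquad\text{and}\qquad\operatorname{diam}X_j\ge2\operatorname{diam}X_{j-1}.$$
Thus, the sequence $(d_j)$ is non-decreasing and satisfies $d_{j+2}\ge2d_j$. Hence, $d_{j+4}\ge4d_j$, which proves the claim. □

An *$h$-cell* is an interval $[x2^h,(x+1)2^h)$ with $x\in\mathbb Z$, and its *parity* is that of $x$. For a fixed class $i$, a node $v$ is *$h$-crowded* if the values $\alpha_p(v)$ of the remaining paths of class $i$ through $v$ meet more than $2B$ different $h$-cells.

> **Algorithm 1: Crossing the paths of class $i$ in an acyclic network**
>
> For each stage $h=L-1,L-2,\dots,i+1$, repeat the following round while some node $v$ is $h$-crowded.
>
> 1. Choose more than $B$ remaining paths of class $i$ through $v$ whose values $\alpha_p(v)$ lie in distinct $h$-cells of the same parity.
> 2. Find an $n$-cluster among these values, and let $y$ be the least current rate of its paths.
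> 3. For each edge of the graph from Lemma 4.6(b), cross the two corresponding paths at $v$ at rate $y/n$.

**Theorem 4.7.** *For every acyclic instance and every $n\in[L]$, there is a solution with peak cost at most $99\frac Ln\mathrm{OPT}$ that uses at most $7mL^2(22L/n)^n$ paths.*

*Proof.* We apply Algorithm 1 to every class. The values chosen in Step 1 are more than $2^h\ge2^{i+1}$ apart, so all crossings are admissible. Each round exhausts a remaining path, so the algorithm terminates. We give the remaining path flows the tolerances of Lemma 4.4 and apply Lemma 4.1 to the entire flow. The result respects the capacities and has value at least $D$.

First, we bound the peak cost. A crossing at distance $d$ creates a path with slack $\sigma_q+d\in(d,2d)$. If this path has class $\ell$, then $d\in(2^{\ell-1},2^{\ell+1})$. In every round, each participating path is crossed $n$ times at the same rate. By Lemma 4.6(b), at most four of these crossings yield class $\ell$. Thus, Lemma 4.3 applies with $\eta=4/n$, and the new path flows of all classes contribute at most $96(L/n)z$.

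For the remaining path flows, we apply Lemma 4.4 with $E$ equal to the set of positive multiples of $n$ below $L$. They contribute at most $(1+2L/n)z\le3(L/n)z$, which gives the claimed peak cost.

Next, we count signatures. Fix a class $i$ and an arc $a=(v,v')$. No node is $L$-crowded, and no node is $h$-crowded after stage $h$. Hence, at the start of stage $\ell$, the values $\alpha_p(v)$ of the remaining paths of class $i$ meet at most $4B$ different $\ell$-cells.

Consider a new path $r\ni a$ of class $\ell$ that is created from class $i$ in stage $h$. Its slack exceeds $2^h$, so $\ell\ge h$. The parent $p$ of $a$ was therefore remaining at the start of stage $\ell$. Since the window of $r$ contains that of $p$,
$$\alpha_p(v)-2^{\ell+1}<\alpha_r(v)\le\alpha_p(v). \tag{5}$$
Thus, $\alpha_r(v)$ lies in one of at most $12B$ different $\ell$-cells. As $\lfloor\sigma_r/2^\ell\rfloor=1$, the new path flows have at most $12BmL^2$ signatures in total.

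At the end, no node is $(i+1)$-crowded. For the remaining paths of class $i$ through $a$, the number $\lfloor\alpha_p(v)/\delta\rfloor$ therefore takes at most $2B\cdot2^{n+1}$ values, and $\lfloor\sigma_p/\delta\rfloor$ takes at most $2^n$ values. Altogether, the number of signatures is at most
$$12BmL^2+4^{n+1}BmL\le7mL^2\,4^nB\le7mL^2(22L/n)^n .\qquad\square$$

**Corollary 4.8.** *For every acyclic instance and every $\rho\ge2$, we have $k_\rho=O\big(mL^3\,T^{100(\log\rho)/\rho}\big)$.*

*Proof.* Let $\gamma=100(\log\rho)/\rho$. If $\rho<100$, then $\gamma>1$ and (1) applies. Otherwise, $\gamma<7$, and we take $n=\lceil100L/\rho\rceil\in[L]$. Then $99L/n\le\rho$ and $22L/n\le\min\{\rho,22L\}$, so
$$(22L/n)^n\le22L\,\rho^{100L/\rho}\le22L\,(2T)^\gamma=O(L\,T^\gamma).\qquad\square$$

### 4.3 General networks

In a network with cycles, a crossing can create a path with much larger slack than $\sigma_q+d$. We can then no longer spread the new flow over the classes. Instead, we limit the number of classes that receive new flow.

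Let $Q$ be the number of classes that occur in $\mathcal P$, and let $Q_b$ be the number of those that are at least $b$.

**Theorem 4.9.** *For every instance and every $b\in[L]$, there is a solution with peak cost at most $(26Q_b+2)\,\mathrm{OPT}$ that uses at most $15mQ^2+2^{b+2}mQ$ paths.*

*Proof.* We treat each class $i$ as follows. Choose remaining paths $p,q$ of class $i$ and a common node $v$ that maximise $d=\alpha_q(v)-\alpha_p(v)$. If $d<2^{\max\{i,b\}+1}$, stop. Otherwise, cross $p$ and $q$ at the smaller of their current rates and repeat. Each crossing exhausts a remaining path, so the process terminates. We split the resulting flow into three parts.

*New path flows.* Their classes exceed $b$, so by Lemma 4.3 with $\eta=1$ they contribute at most $24Q_bz$ to $\hat c$. To count their signatures, fix classes $i,\ell$ and an arc $a=(v,v')$. Consider the first crossing in class $i$ that creates a path of class $\ell$. By (4), it has $d<2^{\ell+1}$.

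Since $d$ is maximal, the values $\alpha_p(v)$ of all paths of class $i$ remaining just before this crossing lie in an interval of length less than $2^{\ell+1}$. Inequality (5) holds for every new path $r\ni a$ of class $\ell$ and the parent $p$ of $a$. Hence, for those created from class $i$, the values $\alpha_r(v)$ lie in an interval of length less than $2^{\ell+2}$. This gives at most five signatures for each $(i,\ell,a)$, and at most $5mQ^2$ in total.

*Remaining path flows of classes $i\ge b$.* We give them tolerance $\delta=2^{i-1}$. By Lemma 4.4 with $n=1$, they contribute at most $(1+2Q_b)z$ to $\hat c$. At each node, the values $\alpha_p(v)$ within one class differ by less than $4\delta$, and $\lfloor\sigma_p/\delta\rfloor\in\{2,3\}$. This gives at most $10mQ$ signatures.

We apply Lemma 4.1 to the first two parts together.

*Remaining path flows of classes $i<b$.* Their total cost is at most $z$ at all times. Within one class, their windows at a given node lie in an interval of length $3\cdot2^b$. The inflow rate of the class into an arc is therefore positive in at most $3\cdot2^b$ unit time intervals, and it is constant in each of them.

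We reassign the rates of these paths so as to maximise their value, without increasing any of these inflow rates or any static load of the class. This LP has at most $2^{b+2}m$ constraints. A basic optimal solution uses at most this many paths, and its cost is no larger at any time.

Adding the three parts proves the theorem. □

**Corollary 4.10.** *For every instance and every $\rho\ge2$, we have $k_\rho=O\big(mL^2+mL\,T\,2^{-\rho/28}\big)$.*

*Proof.* If $\rho<28$, we use (1). Otherwise, take $b=\max\{1,L-\lfloor\rho/28\rfloor\}$. Then $Q_b\le L-b\le\rho/28$, so $26Q_b+2\le\rho$. Moreover, $Q\le L$ and $2^b\le2+4T\,2^{-\rho/28}$. □

We can now determine what polynomially many paths achieve. We use a lemma of Goemans, published by Radzik [10]: if $\xi\in\mathbb R^N_{\ge0}$ and $x_1,\dots,x_q\in\{-1,0,1\}^N$ satisfy $0<x_{j+1}^\top\xi\le\frac12x_j^\top\xi$ for all $j<q$, then $q=O(N\log N)$.

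**Corollary 4.11.** *Every instance has a solution with at most $23mQ^2$ paths and peak cost at most $28Q\cdot\mathrm{OPT}$, where $Q=O(\min\{L,\ m\log m\})$. Conversely, for every fixed $C\in\mathbb N$ there are arbitrarily large series-parallel instances with $m=\Theta(L)$ in which every solution with at most $(mL)^C$ paths has peak cost $\Omega(L)\cdot\mathrm{OPT}$.*

*Proof.* For the first claim, apply Theorem 4.9 with $b=1$. Every slack is a $\{-1,0,1\}$-combination of $T$ and the transit times. Choosing one slack from every second occurring class, in decreasing order, gives a sequence as in Goemans' lemma with $N=m+1$. Hence, $Q=O(m\log m)$.

For the second claim, apply Theorem 3.1 with $n=2C+2$ and large $w$. Then $m=\Theta(w)$, $L=\Theta(w)$ and $(mL)^C\le w^{n-1}$. □

The second claim applies to every rule that restricts the LP to polynomially many paths, whatever its running time and however it uses the costs.

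## 5 Arc costs of bounded ratio

The instances of Section 3 have very uneven costs, whereas the experiments in [3] use costs between $1$ and $10$. We show that this difference matters. The proof applies the sampling method of [1, 8] to entire feasible flows, which keeps the capacities and the demand exact.

**Theorem 5.1.** *Suppose that $0<c_{\min}\le c_a\le\kappa c_{\min}$ for all arcs $a$, and let $\varepsilon\in(0,1]$. Then*
$$k_{1+\varepsilon}\le(m+2)\big\lceil3\kappa\varepsilon^{-2}\ln(2T)\big\rceil .$$

*Proof.* Let $\omega_p=\min\{\tau_p,\sigma_p\}$. The pulses of a path $p$ have the intervals $[j,j+\sigma_p)\cap\mathbb Z$ for $j\in[\tau_p]$. At most $\omega_p$ of them contain any given time, and exactly $\omega_p$ contain $\lfloor T/2\rfloor$ (cf. [2]). Hence, the rate vector $y$ of an optimal solution lies in the polytope $Y$ of all solutions $y'$ with
$$c_{\min}\sum_p\omega_py'_p\le\mathrm{OPT}.$$
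Every vertex of $Y$ uses at most $m+2$ paths and has cost at most $\kappa\cdot\mathrm{OPT}$ at every time. If $\mathrm{OPT}=0$, any vertex proves the claim.

Otherwise, write $y$ as a convex combination of vertices. Draw $N=\lceil3\kappa\varepsilon^{-2}\ln(2T)\rceil$ vertices independently from this distribution and take their average. The average lies in $Y$ and uses at most $(m+2)N$ paths. At each time, its expected cost is at most $\mathrm{OPT}$. By the Chernoff bound, this cost exceeds $(1+\varepsilon)\mathrm{OPT}$ with probability at most $\exp(-\varepsilon^2N/(3\kappa))\le1/(2T)$. A union bound over the $T-1$ relevant time points completes the proof. □

## 6 Conclusion

We determined the worst-case trade-off between the peak cost of a temporally repeated flow and its number of paths, up to constants in the exponents and factors polynomial in $m$ and $\log T$. A factor $\rho\ge2$ requires $T^{\Theta((\log\rho)/\rho)}$ paths in acyclic networks and $T\cdot2^{-\Theta(\rho)}$ paths in general networks. With polynomially many paths, the worst-case loss is $\Theta(\log T)$, while positive costs of bounded ratio permit any fixed factor $1+\varepsilon$.

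Several questions remain open. We have not optimised the constants in the exponents. In terms of the number of arcs, the loss with polynomially many paths lies between $\Omega(m)$ and $O(m\log m)$. Finally, our upper bounds start from an optimal flow. It would be useful to find sparse solutions of the quality given in Theorem 4.7 in time polynomial in the input size and their number of paths.
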